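# A Fully Discrete Recursive Method with a Sharp Cost Bound for Degenerate Stochastic Optimal Control Problems with Smooth Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic optimal control problems (SOCPs) in which the control enters a possibly degenerate diffusion coefficient. The control set is compact. The data are bounded, Lipschitz in time, and have two bounded space derivatives (three for the diffusion coefficient). Nothing is assumed about the value function, the optimal feedback or the numerical solution. We analyze a monotone backward recursion with $N$ time steps of length $\tau$. It combines a Milstein step, a quadrature rule of degree about $\log N$, and multilinear interpolation with mesh $\tau^{3/2}$. Its error in the maximum norm is $O(\tau\log N)$. From its output we construct a randomized piecewise constant control, driven by the observed Brownian path, whose true cost is within $O(\tau\log N)$ of the optimum for every initial state. For almost every initial state, both bounds can be improved to $O(\tau)$. An example with $C^\infty$ data shows that, in general, no control that is constant between the grid times can remove the logarithm.

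## 1 Introduction

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\{\mathcal F_t\},P)$, where $\mathcal F_0$ carries a uniform random variable. We consider the state equation
$$dX_t=b(t,X_t,u_t)dt+\sigma(t,X_t,u_t)dW_t,\qquad X_0=x_0\in\mathbb R^n,\tag{1.1}$$
and the cost
$$J(u)=\mathbb E\Big[\int_0^Tf(t,X_t,u_t)dt+h(X_T)\Big].\tag{1.2}$$
A control is admissible if it is progressively measurable and takes values in a given set $U$. We write $V(t,x)$ for the infimum of the cost when the system starts from $(t,x)$. A numerical method should approximate $V(0,x_0)$ and also deliver a control $u^N$ with $J(u^N)$ close to it.

Hu and Jiang [8] derived a backward recursion from a discrete maximum principle and proved that its cost converges with order one. They assume a monotonicity condition, and four bounded derivatives of the optimal feedback, the discrete optimal feedback, the numerical feedback and the numerical adjoint. These hypotheses concern unknown functions. Even for smooth data, $V$ may have kinks and the optimal feedback may jump. Their analysis also leaves aside the quadrature and interpolation used in their computations.

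Without hypotheses on the solution, the published orders are much lower. For piecewise constant controls, Krylov [12] obtained order $1/6$, and Jakobsen, Picarelli and Reisinger [9] obtained $1/4$. For the semi-Lagrangian schemes of [3], the two-sided order is $1/4$ [5]. See [1] for general monotone schemes and [10] for recent work on sampled rules. The closest work is that of Picarelli and Reisinger [16], who raise one side of the estimate to nearly $1/2$ by Gauss–Hermite quadrature and also discuss higher order time stepping. These results need only Lipschitz data. Order one is reached in [9, 16] only when the value functions are smooth.

We show that smoothness of the data is enough. Let $\tau=T/N$. Under assumption (A) below we prove the following.

* With a quadrature rule of even degree $q\ge18$ and mesh $\Delta x\le\tau^{3/2}$, the maximum norm error and the excess cost of the computed control are $O(N^{16/q}\tau\log N)$. For $q\ge\log N$ this is $O(\tau\log N)$. Every order below one is attained by some fixed rule.
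* For $q\ge\log N$ and almost every $x_0$, both are $O(\tau)$, with a different initialization of the control.
* The cost bound $\tau\log N$ is sharp. If the Milstein term is dropped, the value error can be as large as $\sqrt\tau$, and the computed feedback can fail to be asymptotically optimal.

The proof develops Krylov's method of shaking and mollification [12]. Our mollifier has a variable shape, described by a matrix that moves with the linearized flow. Changes of shape are charged to a logarithmic determinant. Such potentials are classical in stochastic regression [13], and a related entropy estimate gives the vanishing viscosity rate $\varepsilon|\log\varepsilon|$ in [4]. We also use sup-convolution [14] and the Ehrenpreis–Hörmander cutoff construction [7]. Our control is a stochastic version of the control with a guide of Krasovskii and Subbotin [11].

Section 2 collects preliminaries. Section 3 describes the method, and Section 4 proves the error bounds. Section 5 contains the two examples.

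## 2 Preliminaries

We use $|\cdot|$ for the Euclidean and Frobenius norms and put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The columns of $\sigma$ are $\sigma_k$, with Jacobians $\sigma_{k,x}$. The generator of $(t,X)$ under the constant control $u$ is $L^u$. We assume throughout:

**(A)** $U$ is a nonempty compact subset of a Euclidean space. Each of $b,\sigma,\sigma_x,f,h$ is bounded and continuous, is Lipschitz in $t$ uniformly in $(x,u)$, and has bounded continuous first and second derivatives in $x$.

Constants $C,c>0$ depend only on $n,d,T$ and the bounds in (A). The next lemma is standard; see [6, Chapters IV–V] and [17, Chapter 4].

**Lemma 2.1.** *The functions $V(t,\cdot)$ are bounded, Lipschitz and semiconcave. Let $a\ge0$, and let $w$ be bounded and uniformly continuous on $[0,T]\times\mathbb R^n$, with $w(T,\cdot)\le h+a$. Suppose that $L^u\varphi+f\ge-a$ for all $u$, at every interior point where a smooth $\varphi$ touches $w$ from above. Then $w\le V+(1+T)a$.*

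We call $x_0$ *regular*, with constant $M\ge0$, if for some $p$
$$V(0,y)\ge V(0,x_0)+p\cdot(y-x_0)-M|y-x_0|^2,\qquad y\in\mathbb R^n.\tag{2.1}$$
By Alexandrov's theorem, almost every point is regular.

We next construct the mollifier, in dimension $D\in\{n,n+1\}$ and for an integer $m\ge1$. Fix a smooth radial probability density $\chi_0$ supported in $\{|\omega|\le1/2\}$. Let $\chi=\chi_0*\chi_0$, and let $g\in[0,1]$ be its characteristic function. With $k=2m+2$, put
$$\rho_0(\xi)=g(\xi)g(\xi/k)^k,\qquad \rho(\xi)=Z_m^{-1}\int_1^\infty\rho_0(\xi/s)s^{-D-6}ds,$$
where $Z_m$ makes $\rho$ a probability density. Call an affine function $\ell$ *slow* if $|\ell(0)|\le1$ and $|\nabla\ell|\le1/m$.

**Lemma 2.2.** *The density $\rho$ is smooth and radial, and $c\langle\xi\rangle^{-D-5}\le\rho\le C\langle\xi\rangle^{-D-5}$. Let $\mathcal Q$ be a composition, in any order, of $j\le2m+2$ multiplications by slow functions and $j'\ge j$ first order partial derivatives. Then $|\mathcal Q\rho|\le C^{j'}\rho$. The constants do not depend on $m$.*

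**Proof.** Let $p=D+6$ and $\Lambda=C'm\ge p+k$. For $F$ whose Fourier transform is smooth and supported in $\{|\omega|\le2\}$, set
$$\|F\|_l=\max_{|\gamma|\le p+l}\Lambda^{-(|\gamma|-p)^+}\sup|\partial^\gamma\hat F|,\qquad0\le l\le k.$$
Up to a constant, $\hat\rho_0$ is the convolution of $\chi$ with $k$ copies of $k^D\chi(k\,\cdot)$. Place up to $p$ derivatives on $\chi$ and at most one on each other factor. This gives $\|\rho_0\|_k\le C$ if $C'$ is large. Leibniz's rule gives
$$\|\partial_iF\|_l\le(p+2)\|F\|_l,\qquad\|\xi_iF\|_{l-1}\le\Lambda\|F\|_l.$$
Hence $\|\ell F\|_{l-1}\le C\|F\|_l$ for slow $\ell$. Also $|F|\le C\|F\|_0\langle\xi\rangle^{-p}$.

For $s\ge1$, the function $\ell(s\,\cdot)/s$ is again slow. Since $j'\ge j$, it follows that
$$|\mathcal Q[\rho_0(\cdot/s)](\xi)|\le C^{j'+1}\langle\xi/s\rangle^{-p}.$$
The integral of the right side against $s^{-D-6}ds$ is at most $C^{j'+1}\langle\xi\rangle^{-D-5}$.

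Finally, $g\ge1-|\xi|^2/2$ gives $\rho_0\ge1/4$ on the unit ball. Together with $0\le\rho_0\le g$, this yields $c\le Z_m\le C$ and the lower bound on $\rho$. ∎

In particular, $\rho$ is centered and its fourth moment is bounded uniformly in $m$.

## 3 The discrete recursive method

Put $t_i=i\tau$. Let $\mu$ be the law on $\mathbb R^{d+d^2}$ of
$$\eta=(\eta^k,\eta^{lk})=\Big(W^k_1,\int_0^1W^l_sdW^k_s\Big).$$
A *rule of degree $q$* is a finitely supported probability measure $\tilde\mu$ that agrees with $\mu$ on polynomials of degree at most $q$. We take $q\ge18$ even.

For $d=1$ we have $\eta^{11}=((\eta^1)^2-1)/2$, so the Gauss–Hermite rule with $q+1$ nodes qualifies. In general, Tchakaloff's theorem [2] provides a rule with at most $\binom{q+d+d^2}{q}$ nodes. By hypercontractivity, for even $m\le q$,
$$\int|\eta|^md\tilde\mu=\int|\eta|^md\mu\le(Cm)^m.\tag{3.1}$$
With coefficients evaluated at $(t_i,x,u)$, the Milstein increment is
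$$G_i(x,u,\eta)=\tau b+\sqrt\tau\sum_k\sigma_k\eta^k+\tau\sum_{k,l}\sigma_{k,x}\sigma_l\,\eta^{lk}.$$

### 3.1 Discrete control problems

We use three chains, each given by random maps $F_i(x,u)$ driven by i.i.d. noise.

* The exact chain $\bar F_i(x,u)$ is the solution of (1.1) at $t_{i+1}$, started from $(t_i,x)$ with constant control $u$.
* The chain $F^\mu_i=x+G_i(x,u,\eta_i)$ uses the rescaled increments and iterated integrals $\eta_i$ of $W$ on $[t_i,t_{i+1}]$.
* The chain $F_i^{\tilde\mu}$ has the same formula, with $\eta_i$ of law $\tilde\mu$.

For a random vector $Z$, let $\|Z\|_\tau^2=\tau^{-1}\mathbb E|Z|^2+\tau^{-2}|\mathbb EZ|^2$. The usual one-step estimates [15, Chapter 1] hold for all three chains. The increment $F_i-x$ and its first two $x$-derivatives have means $O(\tau)$ and $L^4$ norms $O(\sqrt\tau)$. Moreover,
$$\Big\|F_i-x-\sqrt\tau\sum_k\sigma_k\eta_i^k\Big\|_{L^2}+\|F_{i+1}-F_i\|_\tau+\|\bar F_i-F^\mu_i\|_\tau\le C\tau,\tag{3.2}$$
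where the maps being compared receive the same noise. Expanding the square gives, for $y,z\in\mathbb R^n$ and any random vector $Y$,
$$\mathbb E|Y-F_i(z,u)|^2\le(1+C_0\tau)|y-z|^2+2\tau\|Y-F_i(y,u)\|_\tau^2.\tag{3.3}$$

A *strategy* $\alpha=(\alpha_0,\alpha_1,\dots)$ chooses $\alpha_j\in U$ as a Borel function of the first $j$ noise variables it has seen and of an independent random seed. If a chain $Y$ starts from $Y_i=y$ and follows $\alpha$, put
$$J_i(y;\alpha)=\mathbb E\Big[\tau\sum_{j=i}^{N-1}f(t_j,Y_j,\alpha_{j-i})+h(Y_N)\Big],\qquad V_i(y)=\inf_\alpha J_i(y;\alpha).$$
The three values are denoted by $\bar V_i$, $V^\mu_i$ and $V_i^{\tilde\mu}$. Each satisfies its Bellman recursion.

A strategy for the exact chain is an admissible piecewise constant control. By Itô's formula, its cost (1.2) is within $C\tau$ of $J_0(x_0;\alpha)$. In particular, $V(0,\cdot)\le\bar V_0+C\tau$.

**Lemma 3.1.** *For each chain, $J_i(\cdot\,;\alpha)$ and its first two derivatives are bounded by $C$, and $|J_{i+1}(\cdot\,;\alpha)-J_i(\cdot\,;\alpha)|\le C\tau$.*

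**Proof.** By the one-step estimates and Gronwall's inequality, the first and second derivatives of the state in $y$ are bounded in $L^4$ and $L^2$ respectively. This proves the first claim.

Now run $\alpha$ from the indices $i$ and $i+1$ with the same noise. By (3.2) and (3.3), after equally many steps the states differ by $O(\tau)$ in $L^2$. The one remaining step changes the cost by $O(\tau)$, because $h$ has bounded second derivatives. ∎

Thus $V_i$ is bounded, Lipschitz and semiconcave, and $|V_{i+1}-V_i|\le C\tau$. For $\varphi=V_i$ or $\varphi=J_i(\cdot\,;\alpha)$, and centered $Z$,
$$\mathbb E\varphi(y+Z)\le\varphi(y)+C\mathbb E|Z|^2.\tag{3.4}$$

Given $\delta\in\mathbb R$ and $k\le d$, we now extract a random sign from the noise. Let $j=1+\lfloor12\delta^2/\tau\rfloor$, and let $S$ be the sum of $\sqrt\tau(\eta^1,\dots,\eta^d)$ over $j$ steps. There is a Borel function $\psi$ with
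$$|\psi|\le1,\qquad\mathbb E\psi(S)=0,\qquad\mathbb E[\psi(S)S]=\delta\mathbf e_k.$$
For Gaussian noise, take $\psi(S)=\delta\operatorname{sgn}(S^k)/\mathbb E|S^k|$. In general, the vectors $\mathbb E[\psi(S)S]$ allowed by the first two conditions form a convex set. Its support function in a unit direction $e$ is at least
$$\tfrac12\mathbb E|e\cdot S|\ge\sqrt{j\tau/12}>|\delta|,$$
by Hölder's inequality and the Gaussian values of the second and fourth moments. So the set contains $\delta\mathbf e_k$.

To *hold $u$ with parameters $(\delta,k)$* means to apply $u$ for these $j$ steps and then draw $\varsigma\in\{-1,1\}$ with conditional mean $\psi(S)$. The sign is fair, and $\mathbb E[S\mid\varsigma]=\varsigma\delta\mathbf e_k$.

**Lemma 3.2.** *Let $\alpha^\pm$ be strategies. Let $\alpha$ hold $u$ with parameters $(\delta,k)$ and then follow $\alpha^\varsigma$. Then*
$$J_i(y;\alpha)\le\tfrac12\sum_\pm J_i\big(y\pm\delta\sigma_k(t_i,y,u);\alpha^\pm\big)+C(\delta^2+\tau).$$
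*The same inequality holds with $V_i$ in place of each $J_i$.*

**Proof.** If $i+j>N$, all the functions $J_i$ are within $Cj\tau$ of $h$, and Taylor's formula gives the claim.

Otherwise, summing (3.2) shows that $Y_{i+j}=y+\sigma(t_i,y,u)S+O(j\tau)$ in $L^2$. By Lemma 3.1,
$$J_i(y;\alpha)\le\mathbb EJ_i(y+\sigma(t_i,y,u)S;\alpha^\varsigma)+Cj\tau.$$
Apply (3.4) conditionally on $\varsigma$. For the last claim, take the infimum over $\alpha^\pm$. ∎

Let $\gamma_i=e^{(C_0+1)(T-t_i)}$. For bounded Lipschitz $\varphi$, define
$$\mathcal S_i\varphi(y)=\max_z\{\varphi(z)-\gamma_i|y-z|^2/\tau\}.$$
Then $\varphi\le\mathcal S_i\varphi\le\varphi+\tau\operatorname{Lip}(\varphi)^2$.

**Lemma 3.3.** *Let $\varphi$ and a possibly random $\varphi'$ be uniformly bounded and Lipschitz. Suppose that $\varphi(z)\le\tau f(t_i,z,u)+\mathbb E\varphi'(F_i(z,u))$ for all $z$. Then, for every $y$ and every random vector $Y$,*
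$$\mathcal S_i\varphi(y)\le\tau f(t_i,y,u)+\mathbb E\,\mathcal S_{i+1}\varphi'(Y)+C\big(\tau^2+\|Y-F_i(y,u)\|_\tau^2\big).$$

**Proof.** Let $z$ attain the maximum in $\mathcal S_i\varphi(y)$. We have
$$\varphi'(F_i(z,u))\le\mathcal S_{i+1}\varphi'(Y)+\gamma_{i+1}|Y-F_i(z,u)|^2/\tau.$$
By (3.3) and $\gamma_i\ge\gamma_{i+1}(1+C_0\tau)+\tau$,
$$\mathcal S_i\varphi(y)\le\tau f(t_i,z,u)-|y-z|^2+\mathbb E\,\mathcal S_{i+1}\varphi'(Y)+C\|Y-F_i(y,u)\|_\tau^2.$$
The first two terms sum to at most $\tau f(t_i,y,u)+C\tau^2$. ∎

### 3.2 Numerical approach for SOCPs

Let $\mathcal D=x_0+\Delta x\,\mathbb Z^n$ with $\Delta x\le\tau^{3/2}$, and let $\mathcal I$ be multilinear interpolation on $\mathcal D$.

**Scheme 3.4.** *Set $V^N_N=h$. For $i=N-1,\dots,0$ and $x\in\mathcal D$, compute*
$$V_i^N(x)=\min_{u\in U}\Big\{\tau f(t_i,x,u)+\int\mathcal IV^N_{i+1}\big(x+G_i(x,u,\eta)\big)\tilde\mu(d\eta)\Big\},$$
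*and store a minimizer $\phi_i^N(x)$.*

The minimization is global, because no convexity is assumed. We suppose that it is carried out exactly.

Interpolation amounts to rounding at random to a vertex of the surrounding cell, with a centered error of size $O(\tau^{3/2})$. Hence $V^N$ is the value of the chain $F^{\tilde\mu}$ followed by rounding. Running the same strategy in two chains and using (3.2) and (3.3), we obtain
$$|V_0^N-V_0^{\tilde\mu}|\le C\tau\ \text{ on }\mathcal D,\qquad|V_0^\mu-\bar V_0|\le C\tau.\tag{3.5}$$

#### 3.2.1 Summary of the control algorithm

We evaluate $\phi^N_i$ at a *guide* $x\in\mathcal D$ that runs alongside the system. One may think of the system as being near $x+B\xi$, where $B$ is an invertible matrix and $\xi$ has density $\rho$. This displacement is centered, so it costs little. Its density is smooth enough to hide the difference between $\mu$ and $\tilde\mu$.

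Let $m$ be the largest even integer not exceeding $\min(q,18+\log N)$. With constants $K_0,K_1$ chosen in Section 4, put
$$K=K_0N^{8/m},\qquad\varepsilon=K\tau,\qquad\kappa=m\varepsilon,\qquad R=mK^{1/4}.$$
For given $(i,x,u,B)$, define
$$\Gamma_\eta=\partial_xG_i(x,u,\eta)\mathbf 1_{|\eta|\le R},\qquad A_\eta\xi=B^{-1}\big(G_i(x,u,\eta)+(I+\Gamma_\eta)B\xi\big).$$
We take $N$ so large that $m^3\varepsilon\le1/12$ and $|\Gamma_\eta|\le1/2$. The affine map $A_\eta$ is then invertible. Let $\rho_\eta$ be the density of $A_\eta\xi$ when $\xi\in\mathbb R^n$ has density $\rho$. Let $s_1\ge\dots\ge s_n$ be the singular values of $B$.

**Algorithm 1.** Given $0<r\le\sqrt\varepsilon$, start from $i=0$, $x=x_0$, $B=rI$ and $\xi\sim\rho$. Until the system reaches time $T$, set $u=\phi^N_i(x)$ and perform the first move that applies.

* **(a)** If $s_1>\sqrt\varepsilon$, let $e$ be a unit right singular vector for $s_1$. Replace $B$ by $B(I-\frac12ee^\top)$. With probability $1/4$, replace $\xi$ by $\xi-2(e\cdot\xi)e$.
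* **(b)** If $s_n<\kappa$, let $e$ be a unit right singular vector for $s_n$. Replace $B$ by $B(I+ee^\top)$.
* **(c)** If some $\sigma_k=\sigma_k(t_i,x,u)$ has $|B^{-1}\sigma_k|>K_1/\sqrt\varepsilon$, let $e=B^{-1}\sigma_k/|B^{-1}\sigma_k|$. Hold $u$ on the system with parameters $(\sqrt\varepsilon\,e\cdot\xi,k)$. Replace $B$ by $B+\varsigma\sqrt\varepsilon\,\sigma_ke^\top$.
* **(d)** Otherwise apply $u$ for one step, observe $\eta$, and put $z=A_\eta\xi$. Draw a node $\tilde\eta$ from the law proportional to $\rho_{\tilde\eta}(z)\tilde\mu(d\tilde\eta)$. Let $x'$ be the random rounding of $x+G_i(x,u,\tilde\eta)$. The new state $(i,x,B,\xi)$ is
$$\big(i+1,\ x',\ (I+\Gamma_{\tilde\eta})B,\ A_{\tilde\eta}^{-1}z\big).$$

All choices are made measurably. The resulting control is denoted by $u^N$. The system's clock advances in (c) and (d), while the guide's index advances only in (d). Lemma 4.2 shows that only finitely many moves occur.

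## 4 Convergence analysis

We now state the main result.

**Theorem 4.1.** *Suppose that (A) holds. There are $K_0,K_1,N_0,C$, depending only on $n,d,T$ and the bounds in (A), such that the following holds for $N\ge N_0$, every rule of even degree $q\ge18$, every $\Delta x\le\tau^{3/2}$ and every $x_0$.*

*(i) With $r=\kappa$,*
$$\sup_{x\in\mathcal D}|V^N_0(x)-V(0,x)|+|J(u^N)-V(0,x_0)|\le CN^{16/q}\,\tau\log N.$$

*(ii) If $q\ge\log N$ and $x_0$ is regular with constant $M$, then with $r=\sqrt\tau$,*
$$|V^N_0(x_0)-V(0,x_0)|+|J(u^N)-V(0,x_0)|\le C(1+M)\tau.$$

We first compare $V$ with $\bar V$, and then compare the chains with one another. Both comparisons use the potential
$$\Pi(t,B)=\varepsilon\log|\det(B/\sqrt\varepsilon)|-\Lambda(t)\big(|B|^2+\kappa^3|B^{-1}|^2\big),\qquad\Lambda(t)=\Lambda_0e^{\lambda(T-t)}.$$
Give the moves (a), (b) and (c) the *sizes* $s_1^2$, $\kappa$ and $\varepsilon$. Each size is at least $\varepsilon\ge\tau$. The changes of $B$ in these moves make sense for any $(t,x,u)$.

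**Lemma 4.2.** *Given $C_1\ge1$ and $\lambda\ge0$, one can choose $\Lambda_0$ and then $K_1$ so that $\Pi\le-C_1|B|^2$, and each of the moves (a)–(c) increases $\Pi(t,\cdot)$ by more than $C_1$ times its size.*

**Proof.** The first term of $\Pi$ is at most $|B|^2/2$. This gives the upper bound for large $\Lambda_0$.

In (a), $\kappa^3\le\varepsilon^2/12\le s_1^4/12$, so the increase is
$$-\varepsilon\log2+\Lambda\big(\tfrac34s_1^2-3\kappa^3s_1^{-2}\big)\ge(\Lambda_0/2-1)s_1^2.$$
In (b), $\kappa\le1/12$, so the increase is
$$\varepsilon\log2+\Lambda\big(\tfrac34\kappa^3s_n^{-2}-3s_n^2\big)\ge\Lambda_0\kappa/2.$$
In (c), the new matrix is $B'=B(I\pm a\,ee^\top)$ with $a>K_1\ge2$. Hence $|B'^{-1}|\le|B^{-1}|$. Also $|B'|^2\le C\varepsilon$, because (a) does not apply. The increase is at least $\varepsilon\log(K_1-1)-C\Lambda(0)\varepsilon$. ∎

The constants are fixed in the order $(C_1,\lambda)$, $\Lambda_0$, $K_1$, $K_0$, $N_0$. The requirements on $C_1$ and $\lambda$ that appear below involve only the data. No constant $C$ depends on $K_0$ until Section 4.3.

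Call $B$ *balanced* for $(t,x,u)$ if none of (a)–(c) applies. With $\theta=K^{-1/2}$, a balanced matrix satisfies $|B|^2\le n\varepsilon$ and
$$\sqrt\tau|B^{-1}\sigma_k|+\tau|B^{-1}|\le C\theta,\qquad\sqrt\tau|B^{-1}||B|\le C\theta/m.\tag{4.1}$$
For $0<r\le\sqrt\varepsilon$, put
$$\mathcal E(r)=\varepsilon^2/\tau+\varepsilon\log(\sqrt\varepsilon/r)+\kappa^3/r^2.$$
Then $-\Pi(0,rI)\le C\mathcal E(r)$.

### 4.1 Discrete approximation

In this subsection $\rho$ is the kernel on $\mathbb R^{1+n}$, and $\xi=(\xi_0,\xi')$.

**Theorem 4.3.** *For all $x$ and $0<r\le\sqrt\varepsilon$,*
$$\int\bar V_0(x+r\xi')\rho(\xi)d\xi\le V(0,x)+C\mathcal E(r).$$

**Proof.** Put $v_i=\mathcal S_i\bar V_i$, so that $|v_{i+1}-v_i|\le C_2\tau$. Extend this by $v_i=v_0+C_2t_i$ for $i<0$ and $v_i=v_N+C_2(t_i-T)$ for $i>N$. Let $v(s,\cdot)=v_i$ for $s\in[t_i,t_{i+1})$. Define
$$H(t,x,B)=\int v(t+\varepsilon\xi_0,x+B\xi')\rho(\xi)d\xi,\qquad w(t,x)=\max_{\det B\ne0}\{H(t,x,B)+\Pi(t,B)\}.$$
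A change of variables puts $(t,x,B)$ into the kernel, so $H$ is $C^2$ by Lemma 2.2. The maximum exists because $H$ is bounded for $t\in[0,T]$, and $\Pi\to-\infty$ as $|B|+|B^{-1}|\to\infty$.

*Step 1: every maximizer is balanced for every $u$.* We show that each move lowers $H$ by at most $C$ times its size, on average over the sign in (c). The error $v_i-\bar V_i=O(\tau)$ is within this bound.

For (a), let $B'$ be the new matrix, and let $\tilde\xi$ be $\xi$ after the random reflection of $\xi'$. Then $\tilde\xi\sim\rho$ and $\mathbb E[B\xi'\mid\tilde\xi]=B'\tilde\xi'$, so (3.4) applies. For (b), use the Lipschitz bound. For (c), use Lemma 3.2 with $\delta=\sqrt\varepsilon\,e\cdot\xi'$. Moving the argument of $\sigma_k$ to $(t,x,u)$ costs at most
$$C|\delta|(\tau+\varepsilon|\xi_0|+|B\xi'|)\le C\varepsilon\langle\xi\rangle^2.$$
For large $C_1$, Lemma 4.2 now shows that any applicable move would increase $H+\Pi$.

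The maximizers therefore lie in a fixed compact set. It follows that $w$ is bounded and uniformly continuous.

*Step 2: an affine model.* Fix $(t,x)$, a maximizer $B$, and $u\in U$. Let $b^0,\sigma^0,f^0$ be the first order Taylor polynomials in space at $(t,x,u)$. Let $Y^y$ solve $dY=b^0(Y)ds+\sigma^0(Y)dW$ from $y$. Put $\Delta=\tau+|s-t|+|y-x|^2$.

Suppose $s\in[t_i,t_{i+1})\subset[0,T)$. Along the exact solution from $(t_i,y)$, the two sets of coefficients differ by at most $C\Delta$ in $L^2$ during one step. The stability estimate for SDEs gives $\|Y^y_\tau-\bar F_i(y,u)\|_\tau\le C\Delta$. By Lemma 3.3,
$$v(s,y)\le\tau f^0(y)+\mathbb Ev(s+\tau,Y^y_\tau)+C\Delta^2.\tag{4.2}$$
By the choice of $C_2$, the cases $i=0$ and $i=N-1$ extend (4.2) to all $s\in\mathbb R$.

Use the coordinates $(s,y)=(t+\varepsilon\xi_0,x+B\xi')$, and write $\tilde v(\xi)=v(s,y)$. Let $(P_a)_{a\ge0}$ be the semigroup of the process $(s+a\tau,Y_{a\tau})$ in these coordinates. Its generator is
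$$\mathcal L=\ell_0\cdot\nabla+\tfrac12\sum_{k,i,j}\ell_{k,i}\ell_{k,j}\partial_{ij},$$
where
$$\ell_0=\big(K^{-1},\ \tau B^{-1}(b+b_xB\xi')\big),\qquad\ell_k=\big(0,\ \sqrt\tau B^{-1}(\sigma_k+\sigma_{k,x}B\xi')\big).$$
By (4.1), every component is $C\theta$ times a slow function. Lemma 2.2 gives, for the adjoint,
$$|(\mathcal L^*)^j\rho|\le(C\theta)^j\rho,\qquad j\le m+1.\tag{4.3}$$
For large $K_0$ we have $C\theta\le1/2$ and $(C\theta)^{m+1}\le N^{-2}$.

*Step 3: from one time step to the generator.* Let $\beta_j$ be the Bernoulli polynomials, so that $|\beta_j|\le j!$ on $[0,1]$. Repeated integration by parts gives
$$\varphi'(0)=\sum_{j=0}^m\frac{\beta_j(0)}{j!}\big(\varphi^{(j)}(1)-\varphi^{(j)}(0)\big)-\int_0^1\frac{\beta_m(1-a)}{m!}\varphi^{(m+1)}(a)da.$$
Set $\nu=\sum_{j=0}^m\frac{\beta_j(0)}{j!}(\mathcal L^*)^j\rho$. Taking $\varphi(a)=\int(P_a\tilde v)\rho$, we obtain
$$\int\tilde v\,\mathcal L^*\rho=\int(P_1\tilde v-\tilde v)\nu-\int_0^1\frac{\beta_m(1-a)}{m!}\int(P_a\tilde v)(\mathcal L^*)^{m+1}\rho\,d\xi\,da.\tag{4.4}$$
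For test functions in $C_c^\infty$, the integrations by parts are justified by the decay in Lemma 2.2. Thus (4.4) is an identity between finite signed measures that integrate $|\xi_0|$. It therefore holds for our $\tilde v$, which satisfies $|\tilde v|\le C(1+|\xi_0|)$.

By (4.3), $0\le\nu\le2\rho$, and the last term of (4.4) is $O(N^{-2})$. For $j\ge1$, the function $\mathcal L^jf^0$ is affine, with value $\tau^jf_x^\top b_x^{j-1}b$ at $\xi=0$. Hence $\int f^0\nu=f(t,x,u)+O(\tau)$.

Since $\nu\ge0$ and $\Delta\le C\varepsilon\langle\xi\rangle^2$, integrating (4.2) against $\nu$ yields
$$\int\tilde v\,\mathcal L^*\rho+\tau f(t,x,u)\ge-C\varepsilon^2.\tag{4.5}$$

*Step 4: comparison.* Let $\hat L^u$ be the generator of $(t,X,B)$, where $dB=b_xB\,dt+\sum_k\sigma_{k,x}B\,dW^k$. At the point under consideration, $X+B\xi'$ has exactly the drift and diffusion of the affine model. Consequently
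$$\tau\hat L^uH(t,x,B)=\int\tilde v\,\mathcal L^*\rho.$$
For $v\in C_c^\infty$ this follows from the chain rule and integration by parts. It extends to our $v$ in the same way as (4.4).

By Itô's formula,
$$\hat L^u\log|\det B|=\operatorname{tr}b_x-\tfrac12\sum_k\operatorname{tr}(\sigma_{k,x}^2),\qquad\hat L^u|B^{\pm1}|^2\le C|B^{\pm1}|^2.$$
So $\hat L^u\Pi\ge-C\varepsilon$ for large $\lambda$.

If $\varphi$ touches $w$ from above at $(t,x)$, then $\varphi-H-\Pi$ has a local minimum at $(t,x,B)$. By (4.5),
$$L^u\varphi+f\ge\hat L^u(H+\Pi)+f\ge-C\varepsilon^2/\tau.$$
Moreover, $H(T,x,B)\le h(x)+C\varepsilon+C|B|^2$, so $w(T,\cdot)\le h+C\varepsilon$ for large $C_1$. Lemma 2.1 gives $w(0,x)\le V(0,x)+C\varepsilon^2/\tau$. Testing the maximum with $B=rI$ finishes the proof. ∎

### 4.2 Recursive approximation

Here $\rho$ is the kernel on $\mathbb R^n$.

**Lemma 4.4.** *Let $K_0$ be large and let $B$ be balanced for $(t_i,x,u)$. Then*
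$$\Big\|\int\rho_\eta\,\mu(d\eta)-\int\rho_\eta\,\tilde\mu(d\eta)\Big\|_{L^1}\le N^{-2}.$$
*Moreover, both $\mu$ and $\tilde\mu$ give $\{|\eta|>R\}$ mass at most $N^{-2}$.*

**Proof.** By (3.1), under either law,
$$\mathbb E(3|\eta|/R)^m\le(CK_0^{-1/4})^mN^{-2}\le\tfrac12N^{-2}.\tag{4.6}$$
This proves the second claim.

For $|\eta|\le R$, write $A_\eta\xi=\xi+a(\eta)+Q(\eta)\xi$. By (4.1), $a$ and $Q$ are affine in $\eta$, with coefficients bounded by $C\theta$ and $C\theta/m$ respectively. Since $R=m/\sqrt\theta$, we have $|Q(\eta)|\le C\sqrt\theta\le1/2$.

Take $\varphi\in C_c^\infty$ with $|\varphi|\le1$, and put $\Psi(\eta)=\int\varphi(A_\eta\xi)\rho\,d\xi$. In the ball $|\eta|<R$, the $j$-th derivative of $\Psi$ in a unit direction is
$$\int D^j(\varphi\circ A_\eta)[\ell,\dots,\ell]\,\rho\,d\xi,\qquad\ell(\xi)=(I+Q)^{-1}(\dot a+\dot Q\xi),$$
where dots denote derivatives in that direction. The components of $\ell$ are $C\theta$ times slow functions. Integrating by parts and using Lemma 2.2, we bound this derivative by $(C\theta)^j$ for $j\le m$.

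Let $\mathcal T$ be the Taylor polynomial of $\Psi$ at $0$ of degree $m-1$. For $|\eta|\le R$,
$$|\Psi-\mathcal T|\le(C\theta|\eta|)^m/m!\le(|\eta|/R)^m.$$
For $|\eta|>R$, we have $|\Psi|\le1$ and
$$|\mathcal T|\le(|\eta|/R)^me^{C\theta R}\le(2|\eta|/R)^m.$$
Hence $|\Psi-\mathcal T|\le(3|\eta|/R)^m$ everywhere. The two laws agree on $\mathcal T$, so (4.6) proves the first claim. ∎

We use Algorithm 1 in two settings.

* **(I)** The system is the exact chain, and the algorithm is as stated. Put $V^{\rm g}=V^N$.
* **(II)** The system is the chain $F^{\tilde\mu}$. The guide uses $\mu$ in place of $\tilde\mu$, is not rounded, and follows a Borel optimal feedback for $V^\mu$. Put $V^{\rm g}=V^\mu$.

Let $\alpha^{i,x,B,\xi}$ be the strategy generated from the state $(i,x,B,\xi)$, continued by a constant once $i=N$. It depends on the system only through the noise.

**Theorem 4.5.** *In both settings, for every guide position $x$ and $0<r\le\sqrt\varepsilon$,*
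$$\int J_0(x+r\xi;\alpha^{0,x,rI,\xi})\rho(\xi)d\xi\le V_0^{\rm g}(x)+C\mathcal E(r).$$

**Proof.** Define
$$v_i(x,B,\xi)=\big[\mathcal S_iJ_i(\cdot\,;\alpha^{i,x,B,\xi})\big](x+B\xi),\qquad H_i(x,B)=\int v_i(x,B,\xi)\rho(\xi)d\xi.$$
We prove by backward induction that, for every invertible $B$,
$$H_i(x,B)+\Pi(t_i,B)\le V_i^{\rm g}(x)+C\tau+C(N-i)\varepsilon^2.\tag{4.7}$$
For $i=N$, this follows from $H_N\le h(x)+C\tau+C|B|^2$ and Lemma 4.2. Let $i<N$, and let $u$ be the guide's control at $(i,x)$.

*Step 1: reduction to balanced matrices.* Suppose that one of (a)–(c) applies and produces $(B',\xi')$. Then $\xi'\sim\rho$ independently of $B'$. We claim that
$$H_i(x,B)\le\mathbb EH_i(x,B')+C\cdot\text{size}.$$
Inserting or removing $\mathcal S_i$ costs only $O(\tau)$, so it is enough to compare the functions $J_i$.

In (a), $\mathbb E[B\xi\mid\xi']=B'\xi'$, and the remaining strategy is determined by $\xi'$. So (3.4) applies conditionally on $\xi'$. In (b), use the Lipschitz bound. In (c), use Lemma 3.2 and move the argument of $\sigma_k$ from $x+B\xi$ to $x$, at a cost of $C\varepsilon|\xi|^2$. This proves the claim.

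For large $C_1$, the move therefore does not decrease the mean of $H_i+\Pi$. Each move raises $\Pi$ by at least $\varepsilon$, and $\Pi\le0$. So a balanced matrix is reached within $-\Pi(t_i,B)/\varepsilon$ moves, and it suffices to prove (4.7) for balanced $B$.

*Step 2: move (d).* Fix $\xi$, put $y=x+B\xi$, and let $(i+1,x',B',\xi')$ be the new state. Let $Z$ be the rounding error, with $Z=0$ in setting (II). Since $A_{\tilde\eta}\xi'=A_\eta\xi$,
$$Y:=x'+B'\xi'=y+G_i(x,u,\eta)+\Gamma_\eta(y-x)+Z.$$
We estimate $Y-F_i(y,u)$ in the norm $\|\cdot\|_\tau$. The Milstein error and $Z$ contribute $C\tau$. Linearizing $G_i$ at $x$ contributes $C|y-x|^2$. By Hölder's inequality and Lemma 4.4, the truncation in $\Gamma_\eta$ contributes $C\sqrt\tau|y-x|$. The total is at most $C\varepsilon\langle\xi\rangle^2$.

Apply Lemma 3.3 with $\varphi=J_i(\cdot\,;\alpha^{i,x,B,\xi})$ and $\varphi'=J_{i+1}(\cdot\,;\alpha^{i+1,x',B',\xi'})$, and integrate in $\xi$. This gives
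$$H_i(x,B)\le\tau f(t_i,x,u)+\mathbb Ev_{i+1}(x',B',\xi')+C\varepsilon^2.$$

Let $\mu^{\rm g}$ be the guide's law. If $z$ had density $\int\rho_{\tilde\eta}\,\mu^{\rm g}(d\tilde\eta)$, Bayes' formula would give $(\tilde\eta,\xi')$ the law $\mu^{\rm g}\otimes\rho$. By Lemma 4.4, its true law differs from this product by at most $N^{-2}$ in total variation. Write $\mathbb E^{\rm g}$ for expectation with $\tilde\eta\sim\mu^{\rm g}$. Since $v_{i+1}$ is bounded,
$$H_i(x,B)\le\tau f(t_i,x,u)+\mathbb E^{\rm g}H_{i+1}(x',B')+C\varepsilon^2.\tag{4.8}$$

Next, $|\Gamma_{\tilde\eta}|\le1/2$, and the tail bound in Lemma 4.4 gives $|\mathbb E^{\rm g}\Gamma_{\tilde\eta}|+\mathbb E^{\rm g}|\Gamma_{\tilde\eta}|^2\le C\tau$. By Taylor's formula,
$$\mathbb E^{\rm g}\log\det(I+\Gamma_{\tilde\eta})\ge-C\tau,\qquad\mathbb E^{\rm g}|B'^{\pm1}|^2\le(1+C\tau)|B^{\pm1}|^2.$$
For large $\lambda$, it follows that $\Pi(t_i,B)\le\mathbb E^{\rm g}\Pi(t_{i+1},B')+C\varepsilon\tau$.

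Add this to (4.8). The induction hypothesis and the identity $V_i^{\rm g}(x)=\tau f(t_i,x,u)+\mathbb E^{\rm g}V^{\rm g}_{i+1}(x')$ give (4.7). Finally, take $i=0$ and $B=rI$. ∎

### 4.3 Proof of the main results

**Proof of Theorem 4.1.** (i) Take $r=\kappa$. Since $m=q$ or $m\ge\log N$,
$$\kappa\le\mathcal E(\kappa)\le CN^{16/q}\tau\log N.$$
By the Lipschitz bounds, the shifts $r\xi$ in Theorems 4.3 and 4.5 can be removed at a cost of $C\kappa$. Write $\lesssim$ for an inequality up to $C\mathcal E(\kappa)$. At $x_0$ we obtain
$$V(0,\cdot)\le J(u^N)\lesssim V^N_0\lesssim V_0^{\tilde\mu}\lesssim V_0^\mu\lesssim\bar V_0\lesssim V(0,\cdot).$$
These steps use, in order, admissibility, setting (I), (3.5), setting (II), (3.5) and Theorem 4.3. The same chain of inequalities holds from every point of $\mathcal D$.

(ii) Take $r=\sqrt\tau$. Now $K\le e^8K_0$, so $\mathcal E(r)\le C\tau$. Let $\lesssim$ mean an inequality up to $C(1+M)\tau$, and let $\underline V$ be the right side of (2.1).

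We use the following observation. Let $\varphi_\xi$ be a uniformly semiconcave family with
$$\underline V\lesssim\varphi_\xi\ \text{ on }\mathbb R^n,\qquad\int\varphi_\xi(x_0+r\xi)\rho\,d\xi\lesssim V(0,x_0).$$
Then $\int\varphi_\xi(x_0)\rho\,d\xi\lesssim V(0,x_0)$. To see this, integrate
$$\varphi_\xi(x_0)\le2\varphi_\xi(x_0+r\xi)-\varphi_\xi(x_0+2r\xi)+Cr^2|\xi|^2$$
and use that $\rho$ is centered. The argument works for either kernel.

First apply the observation to $\bar V_0$, using Theorem 4.3. With (3.5), it gives $V^\mu_0(x_0)\lesssim V(0,x_0)$.

Next, setting (I) and (3.5) give
$$\int V(0,y+r\xi)\rho\,d\xi\lesssim V_0^{\tilde\mu}(y)$$
for $y\in\mathcal D$. Both sides are Lipschitz, so this holds for all $y$. Hence $\underline V\lesssim V_0^{\tilde\mu}$. Setting (II) and the observation now give $V_0^{\tilde\mu}(x_0)\lesssim V(0,x_0)$. With (3.5), we obtain the two-sided bound for $V_0^N(x_0)$.

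Finally, apply the observation to $\varphi_\xi=J_0(\cdot\,;\alpha^{0,x_0,rI,\xi})$ in setting (I). It gives $J(u^N)\lesssim V(0,x_0)$. ∎

## 5 Examples

In both examples $T=1$, $d=1$, $h=0$ and $U=[0,1]\times[-1,1]$. The data are $C^\infty$, with all derivatives bounded.

**Example 5.1 (the logarithm is necessary).** *There are a problem with $n=1$, a point $x_0$, a constant $c>0$ and infinitely many $N$ such that every admissible control that is constant on each $[t_i,t_{i+1})$ satisfies*
$$J(u)-V(0,x_0)\ge c\tau\log N.$$

Take $b=0$ and $\sigma=a(t)u^1$. On $I_j=[2^{-j},2^{1-j}]$, $j\ge1$, take
$$f=u^1+u^2\ell(t)\tanh(x-c_j).$$
We construct the data successively on $I_1,I_2,\dots$, starting with $c_0=0$ and $\tau_0=1/2$.

The data already chosen determine $\Phi=V(2^{1-j},\cdot)$. By Alexandrov's theorem, there are $c_j,p_j,M_j$ with $|c_j-c_{j-1}|\le\tau_{j-1}^2$ and
$$|\Phi(x)-\Phi(c_j)-p_j(x-c_j)|\le M_j|x-c_j|^2,\qquad x\in\mathbb R.$$

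For a large integer $L$, put $\tau=\tau_j=2^{-8L}$. Divide $I_j$ into equal consecutive intervals $E_1,E_1',\dots,E_L,E_L'$. On $E_k$, let $a\ge0$ be a rescaled smooth bump that equals its maximum $a_k=2^k\tau^{1/4}$ on the middle half. On $E_k'$, let $\ell\ge0$ be a rescaled smooth bump with integral $\ell_k=2^{-k-2}\tau^{1/4}$. Both functions vanish elsewhere in $I_j$. Thus
$$a_k\le2^{-L},\qquad a_k\ell_k=\sqrt\tau/4.$$
Choose $L$ so large that $M_j4^{-L}\le1/2$, that $\tau_j\le\min(\tau_{j-1}^2,|E_1|/2)$, and that the $C^j$ norms of $a$ and $\ell$ on $I_j$ are at most $\tau_{j-1}^2$. The resulting data are smooth up to $t=0$. Let $x_0=\lim c_j$.

Fix $j$ and $N=1/\tau_j$. The endpoints of $I_j$ are grid times. We have $|x_0-c_j|\le2\tau^2$, and $a,\ell\le\tau^2$ before $I_j$. Up to errors $O(\tau^2)$, we may therefore start from $c_j$ at time $2^{-j}$.

For any control, put $\Theta=\mathbb E\int_{I_j}u^1dt$. Since $X$ is a martingale and $\mathbb E|X_{2^{1-j}}-c_j|^2\le4^{-L}\Theta$,
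$$|\mathbb E\Phi(X_{2^{1-j}})-\Phi(c_j)|\le\Theta/2.\tag{5.1}$$

Consider a piecewise constant control. Each time step meets at most one $E_k$. Such a step, with control $u_i$, contributes at most $a_k\sqrt\tau\,\mathbb Eu_i^1$ to $\mathbb E|X_t-c_j|$ at later times. Since $\sum_{l\ge k}\ell_l\le2\ell_k$,
$$\int_{I_j}\ell(t)\,\mathbb E|X_t-c_j|\,dt\le\Theta/2.$$
By (5.1), the total cost is at least $\Phi(c_j)$.

Without the restriction, take $u^1=1$ on an interval of length $\vartheta\tau$ in the middle of each $E_k$, and $u^1=0$ elsewhere in $I_j$. Take $u^2=-\operatorname{sgn}(X-c_j)$. On $E_k'$, the variable $X-c_j$ is centered Gaussian with standard deviation at least $a_k\sqrt{\vartheta\tau}$. By (5.1), the optimal cost is at most
$$\Phi(c_j)+L\tau\big(\tfrac32\vartheta-c\sqrt\vartheta\big).$$
A small fixed $\vartheta>0$ proves the claim, because $L=\frac18\log_2N$.

**Example 5.2 (the Milstein term is necessary).** Let $n=2$, and let $x^\perp$ be the rotation of $x$ by a right angle. Let $\zeta$ be a smooth radial cutoff equal to $1$ on $\{|x|\le2\}$. For $\gamma\ge0$, take
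$$\sigma=u^1\zeta x^\perp,\qquad b=-\tfrac12(u^1\zeta)^2x,\qquad f=\gamma u^1+u^2\tanh(|x|^2-1),\qquad|x_0|=1.$$
The true state stays on the unit circle, so $V(0,x_0)=0$.

Let $V_i^E$ be the values of the Euler chain with exact Gaussian expectations. They are radial, and they are uniformly Lipschitz by the proof of Lemma 3.1. Where $\zeta=1$, an Euler step with $u^1=a$ multiplies $|x|^2$ by
$$1+a^2(\Delta W^2-\tau)+a^4\tau^2/4.\tag{5.2}$$

First let $\gamma=0$. Use $u^1=1$ and $u^2=-\operatorname{sgn}(|x|^2-1)$. By (5.2), the chain stays in $\{|x|\le2\}$ with probability tending to one, and $(|X_i|^2-1)/\sqrt\tau$ converges in law to $\mathcal N(0,2t)$ as $t_i\to t$. Fatou's lemma gives $V_0^E(x_0)\le-c\sqrt\tau$ for small $\tau$. So the value converges with order at most $1/2$.

Now let $\gamma=1/8$, $|x|=1$ and $t_i\le1/2$, with $\tau$ small. Consider one step with $u^1=1$, followed by idle steps, that is, steps with $u^1=0$ and the best $u^2$. Since $\mathbb E|\Delta W^2-\tau|>0.9\tau$,
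$$V^E_{i+1}(x)\le\tau/8-(1-t_{i+2})\tau/2<0.$$
The optimal chain from $(t_{i+1},x)$ is therefore off the circle at some step with positive probability. Starting from $t_i$, we can insert an idle step there. Hence $V_i^E(x)<V_{i+1}^E(x)$.

By (5.2) and the Lipschitz bound, the component $a=u^1$ of any minimizer at $(t_i,x)$ satisfies $a\tau/8<Ca^2\tau$. Thus $a\ge c$. When this feedback is sampled at the true state, which stays on the circle, its cost is at least $c/16$ for all small $\tau$. The optimal cost is $0$. This does not conflict with [8], since the hypotheses made there on the numerical solution are not imposed here.

## 6 Conclusion

For bounded smooth data and a compact control set, a monotone fully discrete recursion with quadrature degree about $\log N$ gives both the value and a control with accuracy $O(\tau\log N)$. No nondegeneracy, convexity or regularity of the solution is required. The cost bound is sharp among controls that are constant between the grid times, and first order holds from almost every initial state.

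The control we construct is randomized and reads the Brownian path. We have not shown that the table $\phi_i^N$, evaluated directly at the true state, has the same accuracy. It also remains open whether one fixed quadrature rule attains the rate $\tau\log N$.
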